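# LIMITS TO THE COVERAGE ACCURACY OF CONFIDENCE BANDS IN STRAIGHT-LINE LOGISTIC AND POISSON REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube formula confidence bands for generalized linear models are often adjusted by Edgeworth corrections. This paper asks how much any adjustment can achieve in straight-line logistic and Poisson regression. For every bounded, nondegenerate design, smooth corrections leave a mean absolute coverage error of order at least $n^{-3/4}$, for one-sided and two-sided bands. For replicated integer designs we consider all one-sided bands that are functions of the sufficient statistic and lie within $\varepsilon$ standard errors of the tube band. Their best uniform coverage error is $n^{-1}\varepsilon^{-1/4}$, up to logarithmic factors, when $Kn^{-1/2}\le\varepsilon\le\varepsilon_0$ for suitable constants $K$ and $\varepsilon_0$. Corrections of order $n^{-1/2}$ therefore have the optimal exponent $7/8$. No such band that is asymptotically equivalent to the tube band has error $O(n^{-1})$, although a randomized band does.

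*Key words and phrases.* Tube formula, Edgeworth expansion, lattice distribution, discrepancy, simultaneous confidence bands.

## 1. Introduction.

Logistic and Poisson regression are the standard models for binary responses and counts. A simultaneous confidence band describes the uncertainty in the whole fitted curve, and its actual coverage should be close to its nominal level. This article studies how close it can be.

In the Gaussian limit, the coverage of a band for a straight line over an interval is known exactly [Wynn and Bloomfield (1971); see Kerns (2016) for the logistic model]. Sun, Loader and McCormick (2000), SLM hereafter, combined the tube formula with inverse Edgeworth expansions to improve on this limit. They put the leading error at order $n^{-1/2}$ for one-sided bands and $n^{-1}$ for two-sided bands, and proposed corrections for both. They left out the lattice term of the expansion, arguing that it vanishes except for special designs.

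Here it is shown that discreteness limits the accuracy of bands in two ways. First, in a straight-line model, smooth corrections leave an error of order at least $n^{-3/4}$ for every bounded, nondegenerate design. In particular, the two-sided order $n^{-1}$ does not hold.

The second limit is the main result, and it requires no smoothness. Take a replicated integer design, and let an upper band be tabulated arbitrarily for each value of the sufficient statistic, within $\varepsilon$ standard errors of the tube band. For $Kn^{-1/2}\le\varepsilon\le\varepsilon_0$, the smallest possible uniform error is $n^{-1}\varepsilon^{-1/4}$, up to logarithms. This exceeds the order $n^{-1}$ of the largest atom of the sufficient statistic. The excess comes from convexity: the lines that lie under a band form a convex set.

The paper is arranged as follows. Section 2 sets up the model. Section 3 gives the two lower bounds, and Section 4 constructs bands that attain the second. Section 5 has examples and a table of rates. Section 6 discusses earlier work and what remains open. Proofs and a list of notation are in the Appendix.

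## 2. Model and basic bands.

*Model.* The responses $Y_1,\dots,Y_n$ are independent, and are either all Bernoulli or all Poisson. The natural parameter of $Y_i$ is $\eta(x_i)$, where
$$\eta(x)=z(x)^T\beta,\qquad z(x)=(1,x)^T,\qquad x\in\mathscr X=[x_-,x_+].$$
The sufficient statistic is $S=\sum Y_iz(x_i)$. With $b$ the cumulant function, put
$$\tau=n^{-1/2},\qquad A(\beta)=\frac1n\sum_i b''(\eta(x_i))z(x_i)z(x_i)^T,\qquad v(x,\beta)=\{z(x)^TA(\beta)^{-1}z(x)\}^{1/2}.$$
Let $\hat\beta$ be the maximum likelihood estimator, $\hat\eta(x)=z(x)^T\hat\beta$ and $\hat\sigma(x)=\tau v(x,\hat\beta)$. Two design conditions are used, of which the second implies the first.

**(D1)** The $x_i$ are nonrandom points of $\mathscr X$ whose sample variance is bounded away from zero.

**(D2)** The design consists of $n/k$ copies of a fixed list of $k$ integers in $\mathscr X$, whose differences have greatest common divisor 1.

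Any fixed list of rational levels, not all equal, reduces to (D2) by an affine change of $x$.

Fix $0<\alpha<1/2$ and a closed disc $B\subset\mathbb R^2$ of positive radius. A band has limits $L(x)$ and $U(x)$; it is an *upper band* if $L\equiv-\infty$. Its coverage and its error are
$$f_n(\beta)=\mathrm{pr}_\beta\{L(x)\le\eta(x)\le U(x)\ \ \forall x\in\mathscr X\},\qquad D_n=\sup_{\beta\in B}|f_n(\beta)-(1-\alpha)|.$$
Lower bands are handled symmetrically. The letter $C$ denotes positive constants that may depend on the model, the design condition, $\mathscr X$, $B$ and $\alpha$.

*Basic bands.* Let $\kappa_0=\kappa_0(\beta)\in(0,\pi)$ be the angle between $A^{-1/2}z(x_-)$ and $A^{-1/2}z(x_+)$. By integration in polar coordinates, the Gaussian noncoverage probability at critical value $c$ is
$$H(\beta,c)=\begin{cases}\dfrac{\kappa_0}{2\pi}e^{-c^2/2}+1-\Phi(c),&\text{one-sided},\\[2mm]\dfrac{\kappa_0}{\pi}e^{-c^2/2}+\dfrac2\pi\displaystyle\int_0^{(\pi-\kappa_0)/2}e^{-c^2/(2\cos^2\theta)}\,d\theta,&\text{two-sided}.\end{cases}\tag{1}$$
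The first line is the tube formula. In both cases $H$ is smooth and $\partial_cH<0$ for $c>0$. Let $c(\beta)$ solve $H(\beta,c)=\alpha$. The *basic band* has upper limit $U^0=\hat\eta+c(\hat\beta)\hat\sigma$ and, if two-sided, lower limit $L^0=\hat\eta-c(\hat\beta)\hat\sigma$.

A band is *within $\varepsilon$ of the basic band* if, whenever $\hat\beta$ exists, $|U-U^0|\le\varepsilon\hat\sigma$ on $\mathscr X$, and likewise for $L$ in the two-sided case.

## 3. Lower bounds.

*Smooth corrections.* Call a sequence of bands *regular* if, whenever $\hat\beta\in B$,
$$\begin{aligned}U(x)&=\hat\eta(x)+\hat\sigma(x)\{c_n(\hat\beta)+\tau a_n^+(x,\hat\beta)+\tau r_n^+(x)\},\\ L(x)&=\hat\eta(x)-\hat\sigma(x)\{c_n(\hat\beta)+\tau a_n^-(x,\hat\beta)+\tau r_n^-(x)\},\end{aligned}\tag{2}$$
the second line being omitted for upper bands. The terms are restricted as follows.

- The nonrandom functions $c_n$ are bounded in $C^2(B)$ and bounded below by a positive constant.
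- The nonrandom functions $a_n^\pm$ are uniformly bounded and equicontinuous.
- The remainders $r_n^\pm$ are bounded in absolute value by a nonrandom sequence tending to zero. They may depend in any measurable way on all the data and on auxiliary randomization.

The basic, centered and corrected bands of SLM have the form (2), because their cumulant coefficients are $\tau$ or $\tau^2$ times smooth functions of $(x,\hat\beta)$. Here the lattice term is dropped, as in SLM, and a limit defined by a polynomial equation is given by the root near the critical value.

**PROPOSITION 3.1.** *Assume* (D1). *For any regular sequence of one-sided or two-sided bands, and any uniformly bounded, uniformly Lipschitz functions $h_n$ on $B$,*
$$\liminf_{n\to\infty}\ n^{3/4}\int_B|f_n(\beta)-h_n(\beta)|\,d\beta>0.$$

One may take $h_n=1-\alpha$, or the Gaussian coverage $1-H(\beta,c_n(\beta))$. Thus the two-sided expansions (25) and (31) of SLM cannot be applied to the supremum over $x$ with an error $O(n^{-1})$ in these models.

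*Arbitrary corrections.* The next bound assumes nothing about how the band varies with $S$ or with $x$.

**PROPOSITION 3.2.** *Assume* (D2), *and fix an interior point $\beta^*$ of $B$. There are $C$ and $\varepsilon_0>0$, which may depend on $\beta^*$, with the following property. Let $n^{-1/2}\le\varepsilon\le\varepsilon_0$, and let an upper band be a function of $S$ with*
$$\mathrm{pr}_{\beta^*}\Big\{\hat\beta\text{ exists and }\sup_{x\in\mathscr X}|U(x)-U^0(x)|/\hat\sigma(x)>\varepsilon\Big\}\le\varepsilon^2.\tag{3}$$
*Then*
$$D_n\ge C^{-1}n^{-1}\varepsilon^{-1/4}\{\log(1/\varepsilon)\}^{-3/4}.$$

If the supremum in (3) tends to zero in probability, then (3) holds for some $\varepsilon_n\to0$ with $\varepsilon_n\ge n^{-1/2}$. This gives the following.

**COROLLARY 3.3.** *Assume* (D2). *If upper bands are functions of $S$, and $\sup_x|U-U^0|/\hat\sigma\to0$ in probability at one interior point of $B$, then $nD_n\to\infty$.*

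REMARK 1. The heuristic for the exponent is this. Each value of $S$ gives a convex confidence set for $\beta$, and the coverage jumps by about $1/n$ across its boundary. A convex curve within $\varepsilon$ of a circular arc uses at least of order $\varepsilon^{-1/2}$ directions. Boundaries with a common direction can be evenly spaced, but those with different directions must cross. The errors from different directions then add in mean square, giving $n^{-1}\varepsilon^{-1/4}$.

## 4. Polygonal corrections.

Assume (D2). The map $\beta\mapsto E_\beta S/n$ is then a diffeomorphism onto its image and does not depend on $n$. Define $\hat\beta(y)$ for real vectors $y$ by $E_{\hat\beta(y)}S=y$. Fix a larger closed disc $B'$ concentric with $B$, and let $\mathscr S=\{s\in\mathbb Z^2:\hat\beta(s)\in B'\}$.

Take equally spaced knots $x_-=t_0<\dots<t_M=x_+$. Put $\nu_j=z(t_j)$ for $0\le j\le M$. For a two-sided band, also put $\nu_{M+1+j}=-z(t_j)$ and read indices modulo $2M+2$. Write $v_j=(\nu_j^TA^{-1}\nu_j)^{1/2}$.

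Given a function $\tilde c$ and vectors $\zeta_j\in[-1,1]^2$, define
$$U_j=\nu_j^T\hat\beta(y_j)+\tau(\tilde cv_j)(\hat\beta(y_j)),\qquad y_j=S+\zeta_j+\zeta_{j+1}.\tag{4}$$
If $S\in\mathscr S$, the upper limit of the *polygonal band* linearly interpolates the values $U_j$ at $t_j$. Its lower limit, if any, interpolates the values $-U_{M+1+j}$. The band then covers $\eta$ exactly when $\nu_j^T\beta\le U_j$ for all $j$. If $S\notin\mathscr S$, use the basic band, or any band when $\hat\beta$ does not exist.

Adjacent constraints share one of the $\zeta_j$, which smooths the lattice. Each $\zeta_j$ enters only two constraints, which will allow the randomness to be removed.

**PROPOSITION 4.1 (Randomized band).** *Assume* (D2). *There is a constant $C$ such that, for $C\le M\le n^{1/4}/C$, and in either the one-sided or the two-sided case, a nonrandom $\tilde c$ can be chosen with these properties.*

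(i) *For all values of the $\zeta_j$, the polygonal band is within $CM^{-2}$ of the basic band.*

(ii) *If the $\zeta_j$ are independent of each other and of the data, with density $(1-|y_1|)_+(1-|y_2|)_+$, then $D_n\le C/n$.*

**PROPOSITION 4.2 (Nonrandomized band).** *In the setting of Proposition 4.1, there are nonrandom vectors $\zeta_j(s)\in[-1,1]^2$, $s\in\mathscr S$, such that the polygonal band with $\zeta_j=\zeta_j(S)$ has*
$$D_n\le Cn^{-1}M^{1/2}(\log n)^9.$$

Let $\mathscr E_n(\varepsilon)$ be the infimum of $D_n$ over upper bands that are functions of $S$ and are within $\varepsilon$ of the basic band. Taking $M$ to be a large constant multiple of $\varepsilon^{-1/2}$, and using Proposition 3.2, gives the main result.

**THEOREM 4.3.** *Assume* (D2). *There are $C$, $K$ and $\varepsilon_0>0$ such that, for $Kn^{-1/2}\le\varepsilon\le\varepsilon_0$,*
$$\frac{1}{C\,n\,\varepsilon^{1/4}\{\log(1/\varepsilon)\}^{3/4}}\ \le\ \mathscr E_n(\varepsilon)\ \le\ \frac{C(\log n)^9}{n\,\varepsilon^{1/4}}.$$
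*In particular, $\mathscr E_n(Kn^{-1/2})=n^{-7/8+o(1)}$.*

REMARK 2. Bands within $o(n^{-1/2})$ of the basic band are regular. By Proposition 3.1 their error is of order at least $n^{-3/4}$. The optimal exponent therefore jumps at $\varepsilon\asymp n^{-1/2}$, which is the size of an Edgeworth correction.

## 5. Examples.

EXAMPLE 1 (Continuous design). Let the $x_i$ be an independent uniform sequence on $[0,1]$, and condition on it. Then (D1) holds almost surely for large $n$, so Proposition 3.1 applies. The lattice responsible is that of the total count. At the mean $\bar x$ of the $x_i$ with weights $\mathrm{var}(Y_i)$, the linear term of $\hat\eta(\bar x)-\eta(\bar x)$ is a multiple of $\sum(Y_i-EY_i)$. A pointwise interval can avoid $\bar x$, but a band over the design range cannot.

EXAMPLE 2 (Dose–response design). The insect experiment analyzed by SLM uses the levels $0,1,2,3,4$ equally often and a linear logistic fit. As the number of insects per level grows, (D2) holds and all of Table 1 applies.

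TABLE 1. *Orders of the error $D_n$, apart from logarithmic factors*

| Bands | Design | One-sided | Two-sided |
|---|---|---|---|
| Any regular sequence | (D1) | at least $n^{-3/4}$ | at least $n^{-3/4}$ |
| Best function of $S$ within $Kn^{-1/2}$ | (D2) | $n^{-7/8}$ | at most $n^{-7/8}$ |
| Best function of $S$ within $n^{-a}$, $0<a<1/2$ | (D2) | $n^{-1+a/4}$ | at most $n^{-1+a/4}$ |
| Best randomized band within $Kn^{-1/2}$ | (D2) | at most $n^{-1}$ | at most $n^{-1}$ |

## 6. Discussion and concluding remarks.

For a single binomial or Poisson parameter, the $n^{-1/2}$ oscillation of coverage is classical [Hall (1982); Brown, Cai and DasGupta (2002)], as is its removal by randomization [Stevens (1950)]. Esseen (1945) connected the multivariate normal approximation with lattice point counting. Frydenberg and Jensen (1989) questioned the effect of Bartlett correction for discrete data.

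The closest statistical results that we know are the following two. Decrouez and Hall (2013) obtain Edgeworth remainders $O(n^{-1+\delta})$, for every $\delta>0$, for a sum of lattice means whose spans have a suitably irrational ratio. Proposition 3.2 shows that one-sided bands within $Kn^{-1/2}$ of the basic band cannot reach this accuracy as functions of $S$. Das and Das (2020) show that an unsmoothed perturbation bootstrap can fail to be second-order correct in logistic regression, and obtain an $o_p(n^{-1/2})$ approximation by adding noise. Both papers concern specified statistics. We know of no earlier determination of the optimal error over arbitrary corrections of a band.

Several tools are borrowed. Proposition 3.1 adapts the stationary phase analysis of Fourier transforms of convex sets [Herz (1962)] to nonsmooth perturbations. Proposition 3.2 is in the spirit of lower bounds for half-plane discrepancy [Alexander (1990)]; see Bilyk, Ma, Pipher and Spencer (2009) for the role of the set of directions. Here the curves are chosen by the statistician, and we count their crossings directly.

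Section 4 uses discrete upcrossings, as in Knafl, Sacks and Ylvisaker (1985), in a case where they give an identity [cf. Naiman and Wynn (1997)]. The rounding lemma is a mean-preserving form of the argument of Beck and Fiala (1981); see Doerr and Srivastav (2003) for several colours. Its use with dyadic boxes follows Beck (1981), and the reduction of polygons to corners is familiar in discrepancy theory [Matoušek (1999); Nikolov (2017)].

The results are asymptotic and concern straight lines only. The band of Proposition 4.2 establishes a rate and is not proposed for small samples. We have not determined the logarithmic factors, or whether regular bands attain $n^{-3/4}$. Proposition 3.2 is one-sided. For a general two-sided band, jumps from the two limits might cancel, and the optimal error remains open.

## APPENDIX: DERIVATIONS

### Preliminaries.

*Local coordinates.* Fix an interior point $\beta^*$ of $B$, and mark probabilities at $\beta^*$ by a star. Write $A(\beta^*)=G^TG$, with $G$ upper triangular with positive diagonal. Put
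$$w=(u,t)=G(\beta-\beta^*)/\tau,\qquad \hat w=G(\hat\beta-\beta^*)/\tau,\qquad \xi=\tau G^{-T}(S-E_*S).$$
We regard the coverage as a function $f(w)$.

The likelihood ratio of $w$ to $0$ is $\exp\{\langle w,\xi\rangle-k_n(w)\}$, where $k_n(w)\to|w|^2/2$ with all derivatives on compact sets. By Chernoff's bound, $\mathrm{pr}_w\{|\xi|>\log n\}$ is smaller than any power of $n$, uniformly for bounded $w$. On $|\xi|\le\log n$, the equation $\nabla k_n(\hat w)=\xi$ has the solution
$$\hat w=\xi+\tau q_n(\xi)+O(\tau^2|\xi|^3),\tag{A.1}$$
where $q_n$ is a quadratic map with bounded coefficients.

We have $G^{-T}z(x)=(1/G_{11},(x-\bar x)/G_{22})^T$, with $\bar x$ the weighted mean in Example 1. Let $\theta$ be the polar angle of this vector. Under (D1), $\bar x$ stays away from $x_\pm$. So the range $[\theta_-,\theta_+]$ of $\theta$ contains a fixed neighborhood of 0 and lies in a fixed compact subset of $(-\pi/2,\pi/2)$.

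Put $R(\theta)=\{U(x)-\hat\eta(x)\}/\{\tau v(x,\beta^*)\}$. The upper limit covers at $w$ if and only if
$$u\le g(t):=\hat w_1+\inf_{\theta\in[\theta_-,\theta_+]}\frac{R(\theta)-(t-\hat w_2)\sin\theta}{\cos\theta}.\tag{A.2}$$
When finite, $g$ is concave with bounded slopes. For a constant $c>0$, put $\Gamma(t)=\inf_\theta(c-t\sin\theta)/\cos\theta$. This equals $(c^2-t^2)^{1/2}$ on $[c\sin\theta_-,c\sin\theta_+]$ and continues along its tangents, so $\Gamma'$ is Lipschitz. For all $t$,
$$|g(t)-\hat w_1-\Gamma(t-\hat w_2)|\le C\sup_\theta|R(\theta)-c|.\tag{A.3}$$

*Local limit theorem.* Under (D2), $S$ is a sum of $n/k$ independent, identically distributed vectors with minimal lattice $\mathbb Z^2$. Let $p_\beta(s)=\mathrm{pr}_\beta(S=s)$, and let $\phi_A$ be the $N(0,A(\beta))$ density. Theorem 22.1 of Bhattacharya and Ranga Rao (1976), with four moments, gives
$$np_\beta(s)=\phi_A(y)\{1+\tau P_\beta(y)\}+O\big(\tau^2(1+|y|)^{-4}\big),\qquad y=\tau(s-E_\beta S),\tag{A.4}$$
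uniformly in $s\in\mathbb Z^2$. Here $P_\beta$ is a cubic with coefficients smooth in $\beta$.

The estimate is also uniform for $\beta$ in compact sets. Its proof by Fourier inversion needs only moment bounds, a lower bound on the covariance, and a bound below 1 for the modulus of the characteristic function away from $2\pi\mathbb Z^2$. All three are uniform by continuity.

### Proof of Proposition 3.1.

We first show that, at each interior point $\beta^*$,
$$\liminf_n\ n^{3/4}\int_{|w|\le1}|f-h_n|\,dw>0.\tag{A.5}$$
Suppose instead that this quantity tends to zero along a subsequence.

Let $\chi$ be smooth and supported in the unit disc. Let $\lambda=2\pi mG_{11}/\tau$, with $m=1$ or $2$. Since $\sum Y_i$ is an integer, $e^{i\lambda\xi_1}$ is nonrandom. As a function of $w$, $h_n$ has Lipschitz constant $O(\tau)$, so $\int h_n\chi e^{i\lambda u}\,dw=O(\lambda^{-2})$. Hence, along the subsequence,
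$$\lambda^{3/2}\int f\chi e^{i\lambda u}\,dw=E_*\Big[\lambda^{3/2}\int_{\mathscr K}\Psi e^{i\lambda u}\,dw\Big]\to0,\tag{A.6}$$
where $\mathscr K$ is the set of covered $w$ and $\Psi(w)=\chi(w)e^{\langle w,\xi\rangle-k_n(w)}$. We may restrict the expectation to $|\xi|\le\log n$.

Put $c=c_n(\beta^*)$. Let $R^+=R$, and let $R^-$ be its analogue with $\hat\eta-L$ in place of $U-\hat\eta$. By (2),
$$R^\pm(\theta)=c+\tau\{l_n^\pm(\theta,\xi)+o(1)\},\tag{A.7}$$
where $l_n^\pm$ is affine in $\xi$, with nonrandom coefficients that are bounded and equicontinuous in $\theta$.

In the two-sided case, $\mathscr K=\{t\in J,\ g^-(t)\le u\le g^+(t)\}$. Here $g^+=g$, the function $g^-$ is its convex counterpart, and $J$ is an interval containing a fixed neighborhood of $\hat w_2$. Two integrations by parts in $u$ give
$$\int_{\mathscr K}\Psi e^{i\lambda u}\,dw=\sum_\pm\frac{\pm1}{i\lambda}\int_J\Psi(g^\pm(t),t)e^{i\lambda g^\pm(t)}\,dt+O(\lambda^{-2}e^{C|\xi|}).\tag{A.8}$$
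For an upper band, $J=\mathbb R$ and the minus term is absent.

Consider the plus term. Its amplitude has supremum and total variation at most $Ce^{C|\xi|}$. Take $N$ with $N^2\ge C(1+|\xi|)$ and $N\sqrt\tau$ small. By (A.3), (A.7) and concavity,
$$|g'(t)|\ge N\sqrt\tau/C\qquad\text{for }|t-\hat w_2|>N\sqrt\tau.$$
Since $g'$ is monotone, integration by parts bounds the integral over this range by $Ce^{C|\xi|}\sqrt\tau/N$. The remaining range has length $2N\sqrt\tau$. Taking $N^2=C(1+|\xi|)$ shows that $\lambda^{3/2}$ times (A.8) is at most $Ce^{C|\xi|}$ in modulus, and hence is uniformly integrable.

Now keep $\xi$ and $N$ bounded. At $t=\hat w_2+y\sqrt\tau$ with $|y|\le N$, only angles $\theta=O(\sqrt\tau)$ matter in (A.2). Equicontinuity in (A.7) then gives
$$g(t)=\hat w_1+R^+(0)-\tau y^2/(2c)+o(\tau).$$
Let $n\to\infty$ and then $N\to\infty$, and evaluate the Fresnel integral. The minus term is treated by reflection. Uniformly for bounded $\xi$,
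$$\lambda^{3/2}\int_{\mathscr K}\Psi e^{i\lambda u}\,dw=\sqrt{2\pi c}\sum_\pm e^{\mp3\pi i/4}\,\Psi(\xi\pm ce_1)\,e^{i\lambda\{\hat w_1\pm R^\pm(0)\}}+o(1),$$
where $e_1=(1,0)^T$.

By (A.1), (A.7) and the choice of $\lambda$, the last exponential is $e^{im\Theta_n^\pm(\xi)}+o(1)$. The $\Theta_n^\pm$ are nonrandom real polynomials of degree at most two that do not depend on $m$. Their coefficients are bounded once the constant terms are reduced modulo $2\pi$. Pass to a further subsequence along which $c$ converges and $\Theta_n^\pm\to\Theta^\pm$.

Let $\phi$ be the standard bivariate normal density. Use the central limit theorem and the identity $\phi(\xi)e^{\langle w,\xi\rangle-|w|^2/2}=\phi(\xi-w)$. The limit in (A.6) is then a positive multiple of
$$\int\chi(w)\sum_\pm e^{\mp3\pi i/4}e^{im\Theta^\pm(w\mp ce_1)}\,dw.$$
This vanishes for every $\chi$, so the sum vanishes at $w=0$. For an upper band the sum has one term, of modulus 1, which is a contradiction. For a two-sided band, the number $\omega=\exp[i\{\Theta^+(-ce_1)-\Theta^-(ce_1)\}]$ must satisfy $\omega^m=i$ for both $m=1$ and $m=2$. This is also impossible, and (A.5) follows.

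Finally, integrate over $\beta^*$ in a smaller disc concentric with $B$. By Fubini's theorem, the integral of $\int_{|w|\le1}|f-h_n|\,dw$ is at most $C\int_B|f_n-h_n|\,d\beta$. Fatou's lemma and (A.5) complete the proof. □

### Proof of Proposition 3.2.

Put $c=c(\beta^*)$ and
$$\ell=\log(1/\varepsilon),\qquad \delta=(\varepsilon\ell)^{1/2},\qquad T=(2\ell)^{1/2},\qquad Q=[0,\delta]^2.$$
Write $\mathrm{av}$ for the average over $w\in Q$. Taking $\varepsilon_0$ small makes $\delta\ell$ small and $n$ large. We may assume $D_n\le\delta^2$, since $\delta^2\ge\varepsilon\ge n^{-1}\varepsilon^{-1/4}$.

Let $g_s$ be the function (A.2) when $S=s$. For $0<h\le\delta^2$, define
$$N(u,t)=\mathrm{pr}_{(u,t)}\{u\le g_S(t)<u+h\}.$$
We bound the fluctuation of $N$ above in terms of $D_n$, and below by counting crossings. No constant depends on $h$.

*Step 1: the boundaries are nearly straight.* Call $s$ *good* if $|\xi(s)|\le T$ and the event in (3) does not occur at $s$.

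Spread the mass $p_*(s)$ uniformly over the lattice cell of $\xi(s)$, which has diameter $O(\tau)$. By (A.4), the resulting density differs from $\phi$ by $O(\tau)$ in $L^1$, even with the weight $1+|y|$. For cells with $|\xi(s)|\le T$, its relative error is $O(\tau T^3+\tau^2/\varepsilon)=O(\delta)$. In particular, $\mathrm{pr}_*\{S\text{ is not good}\}\le C\varepsilon$.

For good $s$, (A.1) and (A.3) give, for all $t$,
$$|g_s(t)-\xi_1-\Gamma(t-\xi_2)|\le C(\varepsilon+\tau T^2)\le C\delta^2.$$
By concavity, $g_s'(t)$ lies between the difference quotients over $[t-\delta,t]$ and $[t,t+\delta]$. Hence $|g_s'(t)-\Gamma'(t-\xi_2)|\le C\delta$.

Cut the interval on which $y\mapsto\Gamma'(-y)$ is strictly monotone into $M=\lceil1/\delta\rceil$ equal parts. Let $m_j$ be the value of this function at the midpoint of the $j$th part, so that
$$|m_j-m_k|\ge|j-k|\delta/C.$$
Extend the first and last parts to half-lines, obtaining a partition $I_1,\dots,I_M$ of $\mathbb R$.

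Let $\mathscr S_j$ consist of the good $s$ with $\xi_2\in I_j$. Put $a(y)=y_1+\Gamma(-y_2)$ and $a_s=a(\xi(s))$. For $s\in\mathscr S_j$ and $0\le t\le\delta$,
$$|g_s(t)-a_s-m_jt|\le C\delta^2,\qquad |g_s'(t)-m_j|\le C\delta.\tag{A.9}$$

*Step 2: small coverage error makes $N$ nearly constant.* For $(u,t)\in Q$ and $F=\{u+h\le g_S(t)\}$,
$$N(u,t)=f(u,t)-f(u+h,t)+\mathrm{pr}_{(u+h,t)}(F)-\mathrm{pr}_{(u,t)}(F).$$
For a fixed event, the second derivatives of its probability in $w$ are uniformly bounded near 0. So the last difference equals $h\{E_*[\xi_1;F]+O(\delta)\}$.

For good outcomes, $F$ differs from $\{a(\xi)\ge0\}$ only where $|a(\xi)|\le C\delta$. The other outcomes contribute $O(\sqrt\varepsilon)$, by the Cauchy–Schwarz inequality. Therefore $E_*[\xi_1;F]=\rho+O(\delta)$, where
$$\rho=\int_{a(y)\ge0}y_1\phi(y)\,dy=\int_{\mathbb R}\phi(y^0(r))\,dr,\qquad y^0(r)=(-\Gamma(-r),r).$$
The average of $f(u,t)-f(u+h,t)$ telescopes in $u$, and is at most $2D_nh/\delta\le2h\delta$ in modulus. Thus
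$$\sup_Q|N-h\rho|\le2D_n+Ch\delta,\qquad |\mathrm{av}\,N-h\rho|\le Ch\delta.\tag{A.10}$$

*Step 3: the intercepts are evenly spread.* Let $\pi_s=\min_{w\in Q}\mathrm{pr}_w(S=s)$. Let $\mu_j$ put mass $\pi_s$ at $a_s$ for each $s\in\mathscr S_j$, and let $C_1=1+\sup|\Gamma'|$. We claim that there are numbers $\rho_j$ such that
$$\mu_j(J)\ge\rho_j(|J|-C\delta^2)\quad\text{for every interval }J\subset[-C_1\delta,C_1\delta],\tag{A.11}$$
$$\rho-C\delta\ell\le\sum_j\rho_j\le\rho,\qquad \rho_j\asymp\delta\ \ (1<j<M),\qquad\rho_1\asymp\rho_M\asymp1.\tag{A.12}$$

Let $I_j'$ consist of those $r\in I_j$ that are at least $C\delta^2$ from its finite endpoints and have $|y^0(r)|\le T-1$. Put
$$\rho_j=(1-C\delta\ell)\int_{I_j'}\phi(y^0(r))\,dr.$$
The trimming at endpoints removes total mass $O(M\delta^2)=O(\delta)$. The truncation removes at most $Ce^{-3(T-1)^2/8}=O(\delta)$. This proves (A.12).

For (A.11), shorten $J$ by $C\delta^2$ at each end, and consider the points $y$ with $y_2\in I_j'$ and $a(y)$ in the shortened interval. Any cell meeting this set has $\xi_2\in I_j$, $a_s\in J$ and $|\xi|\le T$. The map $y\mapsto(a(y),y_2)$ preserves area. On this set and these cells,
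$$\phi(y)\ge(1-C\delta T)\phi(y^0(y_2)),\qquad \pi_s\ge(1-C\delta T)p_*(s).$$
The points excluded by (3) have total $\pi$-mass at most $\varepsilon^2\le C\rho_j\delta^2$. With the relative error bound of Step 1, this gives (A.11).

*Step 4: crossings.* On $Q$ we have $N\ge\sum_jN_j$, where
$$N_j(u,t)=\sum_{s\in\mathscr S_j}\pi_s\,1\{u\le g_s(t)<u+h\}.$$
We claim that, for $j\ne k$,
$$\mathrm{av}(N_jN_k)\ge h^2\rho_j\rho_k\Big(1-\frac{C}{|j-k|}\Big).\tag{A.13}$$

Put $\Delta=|m_j-m_k|$. Let $Q'$ be $Q$ with a margin of width $C_2\delta^2/\Delta$ removed, where $C_2$ is large. If $Q'$ is empty, then $|j-k|$ is bounded and (A.13) is trivial for large $C$.

Suppose $s\in\mathscr S_j$ and $s'\in\mathscr S_k$, and that the lines $u=a_s+m_jt$ and $u=a_{s'}+m_kt$ meet at $(u_0,t_0)\in Q'$. By (A.9), $g_s-g_{s'}$ passes through all of $[-h,h]$ while $|t-t_0|\le C\delta^2/\Delta$. During this passage both strips of height $h$ stay in $Q$, by the choice of $C_2$. Since $|g_s'-g_{s'}'|\le\Delta+C\delta$, the strips overlap within $Q$ in area at least
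$$\int\big(h-|g_s-g_{s'}|\big)_+\,dt\ge\frac{h^2}{\Delta+C\delta},$$
the integral being over this passage.

The pairs of intercepts whose lines meet in $Q'$ form a parallelogram $\Pi\subset[-C_1\delta,C_1\delta]^2$. Its area is $\Delta|Q'|\ge\Delta\delta^2-C\delta^3$. Apply (A.11) for $\mu_k$ to each section $\Pi_a$. The function $a\mapsto(|\Pi_a|-C\delta^2)_+$ is at most $C\delta$, and its upper level sets are intervals. Apply (A.11) for $\mu_j$ to these intervals and integrate over the level. This gives
$$(\mu_j\times\mu_k)(\Pi)\ge\rho_j\rho_k(\Delta\delta^2-C\delta^3).$$
Multiplying by the overlap area and dividing by $|Q|=\delta^2$ proves (A.13).

*Step 5: atoms.* For fixed $t$, (A.9) and (A.11) give $\int_0^\delta N_j\,du\ge h\rho_j(\delta-C\delta^2)$. Hence $\mathrm{av}\,N_j\ge h\rho_j(1-C\delta)$. For $j=1$ and $j=M$, Jensen's inequality gives
$$\mathrm{av}\,N_j^2\ge h^2\rho_j^2(1-C\delta).$$
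For $1<j<M$, every $s$ contributing to $N_j$ on $Q$ has bounded $\xi(s)$, so $\pi_s\ge1/(Cn)$. Therefore $N_j^2\ge N_j/(Cn)$, and by (A.12),
$$\sum_{1<j<M}\mathrm{av}\,N_j^2\ge\frac{h}{Cn}.$$
Again by (A.12),
$$\sum_{1<j<M}\rho_j^2+\sum_{j\ne k}\frac{\rho_j\rho_k}{|j-k|}\le C\delta\ell.$$
Adding the diagonal terms and (A.13) gives $\mathrm{av}\,N^2\ge h^2\rho^2+h/(Cn)-Ch^2\delta\ell$. By the second part of (A.10), there is $C_3\ge1$ with
$$\mathrm{av}(N-h\rho)^2\ge\frac{h}{C_3n}-C_3h^2\delta\ell.$$

Choose $h=(2C_3^2n\delta\ell)^{-1}$, which is at most $\delta^2$ because $1/n\le\varepsilon^2$. The first part of (A.10) now yields
$$2D_n+C/n\ge C^{-1}n^{-1}(\delta\ell)^{-1/2}.$$
Since $\delta\ell=\varepsilon^{1/2}\ell^{3/2}$ is small, the term $C/n$ can be absorbed. □

### Proof of Proposition 4.1.

Work on a fixed disc larger than $B'$. Let $I\subset(0,\infty)$ be a compact interval containing the values of $c(\beta)$ on this disc in its interior. For now, let $\tilde c$ be any function with values in $I$ and bounded $C^3$ norm. For $\beta\in B$, the event $S\notin\mathscr S$ has exponentially small probability.

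*Step 1: an upcrossing identity.* For $c\in I$, the polygon $\{w:\nu_j^Tw\le cv_j\ \forall j\}$ is circumscribed about the ellipse $w^TAw\le c^2$. It is unbounded in the one-sided case. Its edges have length at least $1/(CM)$. Changing each right-hand side by $O(\tau)$ moves the intersections of consecutive lines by $O(M\tau)$. Since $M^2\tau$ is small, all edges survive, in the same order. After translation and scaling, this applies to the polygon (4), for all values of the $\zeta_j$.

The edges visible from a point outside a convex polygon form a single chain. Hence, for $S\in\mathscr S$,
$$1\{\text{the band misses }\eta\}=\sum_j1\{\nu_{j-1}^T\beta\le U_{j-1},\ \nu_j^T\beta>U_j\}.\tag{A.14}$$
In the one-sided case we set $\nu_{-1}=0$ and $U_{-1}=0$. The cones
$$Q_j=\{w:\nu_{j-1}^Tw\le0<\nu_j^Tw\}$$
are pairwise disjoint and do not depend on $\beta$.

*Step 2: expansion of one term.* Fix $j$ and condition on $\zeta_{j-1}$ and $\zeta_{j+1}$. Put $\tilde\beta=\hat\beta(S+\zeta_j)$ and $Z=(\beta-\tilde\beta)/\tau$.

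The density of $S+\zeta_j$ is the bilinear interpolant of $p_\beta$. Bilinear interpolation reproduces affine functions, so this density satisfies (A.4) at all real arguments. By a change of variables, $Z$ has density
$$\phi_{A^{-1}}(y)\{1+\tau\tilde P_\beta(y)\}+O\big(\tau^2(1+|y|)^{-4}\big),\qquad|y|\le\log n,$$
where $\tilde P_\beta$ is a cubic with smooth coefficients.

Taylor expansion of (4), with all functions evaluated at $\tilde\beta$, gives
$$\frac{U_j-\nu_j^T\tilde\beta}{\tau}=\big[\tilde cv_j+\tau\nu_j^TA^{-1}\zeta_{j+1}\big]+\tau\big[\tau\nabla(\tilde cv_j)^TA^{-1}\zeta_{j+1}\big]+O(\tau^3).\tag{A.15}$$
The same holds for $U_{j-1}$, with $\nu_{j-1}$, $v_{j-1}$ and $\zeta_{j-1}$. The remainders are $O(\tau^3)$ in $C^1$.

Let $\Lambda_j(\tilde\beta)$ be the vector whose inner products with $\nu_{j-1}$ and $\nu_j$ are these two expressions. For the one-sided term $j=0$, take instead $e_1$ times (A.15). The inverse of the linear system has norm $O(M)$. Solving separately for the two brackets gives
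$$\Lambda_j=\Lambda_j^0(\tilde\beta,\tilde c)+\tau\Lambda_j^1(\tilde\beta,\tilde c,\nabla\tilde c)+O(\tau^2)\quad\text{in }C^1.$$
The functions $\Lambda_j^0$ and $\Lambda_j^1$, and each of their derivatives, are bounded on compact sets uniformly in $n$, $M$, $j$ and the $\zeta$'s. For the terms $\tilde cv_j$, this holds because the solution involves a divided difference in $x$ of the smooth function $v$; at the two junctions of a two-sided band, the system is fixed and nonsingular. For the other terms it holds because $M\tau\le1$.

The $j$th event in (A.14) is $\{Z-\Lambda_j(\beta-\tau Z)\in Q_j\}$. By another change of variables, the vector in this event has density
$$\phi_{A^{-1}}(w+\Lambda_j^0)\{1+\tau P_j(w)\}+O\big(\tau^2(1+|w|)^{-4}\big),\qquad |w|\le\tfrac12\log n.$$
Here $\Lambda_j^0$ is evaluated at $(\beta,\tilde c(\beta))$. The coefficients of the cubic $P_j$ are uniformly smooth functions of $(\beta,\tilde c(\beta),\nabla\tilde c(\beta))$. Larger $w$ have probability smaller than any power of $n$.

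Integrate over $Q_j$, average over the $\zeta$'s and sum over $j$. Since the cones are disjoint, no factor $M$ appears. Uniformly on $B$,
$$1-f_n(\beta)=H_0(\beta,\tilde c(\beta))+\tau H_1(\beta,\tilde c(\beta),\nabla\tilde c(\beta))+O(\tau^2).\tag{A.16}$$
The functions $H_0$ and $H_1$ depend on $n$ and $M$, but they and each of their derivatives are uniformly bounded on compact sets.

*Step 3: calibration.* Let $Z\sim N(0,A^{-1})$, and let the $\zeta_j'$ be independent copies of $\zeta_0$, independent of $Z$. Consider the constraints
$$\nu_j^TZ\le cv_j+\tau\nu_j^TA^{-1}\zeta_j'.$$
The probability of their $j$th upcrossing is the $j$th term of $H_0(\beta,c)$. By Step 1, $H_0(\beta,c)$ is therefore the probability that some constraint fails.

Linear interpolation of $v(\cdot,\beta)$ has error $O(M^{-2})$, and $\tau\le M^{-2}$. So $H_0(\beta,c)$ lies between the two values $H(\beta,c\pm CM^{-2})$, and $H_0-H=O(M^{-2})$ for $c\in I$. The bound on second derivatives then gives $\partial_cH_0-\partial_cH=O(M^{-1})$.

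For large $M$, the equation $H_0(\beta,c_0)=\alpha$ thus has a solution $c_0(\beta)=c(\beta)+O(M^{-2})$ with uniformly bounded derivatives of each order. Take
$$\tilde c=c_0-\tau\,\frac{H_1(\beta,c_0,\nabla c_0)}{\partial_cH_0(\beta,c_0)}.$$
Then (A.16) equals $\alpha+O(\tau^2)$, which is (ii). At the knots, the limits differ from the basic ones by $O(\tau M^{-2})$, and interpolation adds an error of the same order. This is (i). □

### Proof of Proposition 4.2.

**LEMMA A.1.** *Let finitely many random vectors $X_s$ each take finitely many values, all with nonnegative coordinates summing to at most $d>0$. There is a coupling, preserving each marginal law, under which $\|\sum_s(X_s-EX_s)\|_\infty\le2d$ with probability one.*

PROOF. Let $x_{s\omega}$ be the probability of outcome $\omega$ for $X_s$. Call $x_{s\omega}$ *free* if it lies in $(0,1)$, and suppose there are $m>0$ free variables. An index $s$ that has a free variable has at least two, so there are at most $m/2$ such indices.

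Call a coordinate *heavy* if the sum of that coordinate of $X_s(\omega)$ over the free pairs $(s,\omega)$ exceeds $2d$. Fewer than $m/2$ coordinates are heavy. So some nonzero direction in the free variables preserves each $\sum_\omega x_{s\omega}$ and each heavy coordinate of $\sum x_{s\omega}X_s(\omega)$.

Move in this direction or its opposite until another variable reaches 0 or 1. Choose between the two at random, so that the mean displacement is zero. After finitely many such moves, one outcome is selected for each $s$, with the correct marginal law. A coordinate of the sum is unchanged while it is heavy, and changes by at most $2d$ afterwards. □

To prove the proposition, first round the variables $\zeta_j$ of Proposition 4.1 to the grid $n^{-1}\mathbb Z^2$. This changes each $U_j$ by $O(n^{-2})$, which is less than the effect of replacing $\tilde c$ by $\tilde c\pm1/n$. By monotonicity and (A.16), the error is still $O(1/n)$.

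Give each $s\in\mathscr S$ its own variables $\zeta_j(s)$, and let $U_j(s)$ be the resulting values of (4). For $r\in\mathbb Z^2$ and $\beta\in B$, put
$$F(r,\beta)=\sum_j\#\{s\in\mathscr S:\ s\le r,\ U_{j-1}(s)\ge\nu_{j-1}^T\beta,\ U_j(s)<\nu_j^T\beta\},$$
where $s\le r$ is meant coordinatewise. The $j$th term counts the points
$$\Xi_j(s)=(s_1,s_2,U_{j-1}(s),U_j(s))$$
in an orthant.

Each coordinate of $\Xi_j$ ranges over a fixed ordered set of at most $n^C$ values. Form dyadic intervals of ranks in each coordinate, and call their products *boxes*. For some $d\le C(\log n)^4$, each point lies in at most $d$ boxes, and each orthant is a disjoint union of at most $d$ boxes.

Choose the arrays $\zeta_0(\cdot),\zeta_1(\cdot),\dots$ in turn. Let $F_i$ be the average of $F$ when the arrays before the $i$th are held at their chosen values and all remaining variables are independent with the rounded law. The $i$th array affects only the terms $j=i-1,i,i+1$.

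Given the earlier arrays, define a vector $X_s$ as a function of $\zeta_i(s)$. Its coordinates are indexed by these three values of $j$ and by the boxes. Each coordinate is the conditional probability that $\Xi_j(s)$ lies in the box, given $\zeta_0(s),\dots,\zeta_i(s)$. The coordinates sum to at most $3d$. Draw the $i$th array from the coupling of Lemma A.1, with the values of $\zeta_i(s)$ as the outcomes.

Since $F$ is a sum over $s$ and the marginal laws are preserved, $F_i(r,\beta)$ is a martingale in $i$. Each increment is a sum of at most $3d$ coordinates of $\sum_s(X_s-EX_s)$, so its modulus is at most $18d^2$. There are at most $2M+2$ steps.

Only $n^C$ distinct martingales arise. Indeed, $r$ matters only through its ranks, and $\beta$ only through its position relative to polynomially many lines in the plane. Azuma's inequality and a union bound give a realization with
$$\sup_{r,\beta}|F(r,\beta)-F_0(r,\beta)|\le Cd^2(M\log n)^{1/2}\le CM^{1/2}(\log n)^9.\tag{A.17}$$

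It remains to restore the probabilities. With $e_2=(0,1)^T$, put
$$\partial p_\beta(r)=p_\beta(r)-p_\beta(r+e_1)-p_\beta(r+e_2)+p_\beta(r+e_1+e_2).$$
Then $p_\beta(s)=\sum_{r\ge s}\partial p_\beta(r)$. By (A.4), $\sum_r|\partial p_\beta(r)|\le C/n$: the mixed differences of the smooth term have absolute sum $O(\tau^2)$, and so do the remainders.

By (A.14), the noncoverage probabilities of the chosen band and of the rounded randomized band differ by
$$\sum_r\partial p_\beta(r)\{F(r,\beta)-F_0(r,\beta)\}.$$
The bound (A.17) completes the proof. □

### Notation.

| Symbol | Meaning |
|---|---|
| $\tau$ | $n^{-1/2}$ |
| $S$, $p_\beta$ | sufficient statistic and its probability function |
| $A$, $v$ | information per observation and scaled standard error |
| $f_n$, $D_n$ | coverage and its uniform error over $B$ |
| $H$, $c(\beta)$ | Gaussian noncoverage and critical value; see (1) |
| $\mathscr E_n(\varepsilon)$ | optimal one-sided error; see Theorem 4.3 |
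| $\nu_j$, $U_j$, $\zeta_j$ | normals, thresholds and perturbations; see (4) |
| $w$, $\xi$ | local parameter and standardized score |
| $g$, $\Gamma$ | boundary of the confidence set and its limiting shape; see (A.2) |
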